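\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amsthm,a4wide}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\half}{\frac{1}{2}}
\newcommand{\tr}[1]{\text{\rm Tr}\left(#1\right)}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\KK}{{\mathbb K}}
\newcommand{\DD}{{\mathbb D}}
\newcommand{\II}{{\mathbb I}}
\newcommand{\EE}[1]{{\mathbb E}\left(#1\right)}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bket}[1]{\langle #1\rangle}
\newcommand{\nmax}{n^{\max}}
\newcommand{\aaa}{{\mathbf a}}
\newcommand{\nnn}{{\mathbf N}}
\newcommand{\rhop}{\rho^{\text{\rm\tiny pred}}}
\newcommand{\XX}{{\mathcal X}}
\newcommand{\GG}{{\mathcal G}}

\begin{document}

\title{Stabilization of the truncated photon box with delay:\\
a proof with a single sub-martingale}
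\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Amini, Mirrahimi and Rouchon on the photon box with delayed control. The cavity is truncated to finitely many photons, detection is perfect, and the two measurement operators are invertible with non-degenerate squares. The theorem states that their predictive feedback, with small enough gain and switching threshold, drives every initial state almost surely to a chosen Fock state. We observe that the predicted fidelity is a sub-martingale on the whole state space. Martingale convergence then shows that the control tends to zero and that the fidelity has a positive limit. A deterministic identity, applied twice, shows that this limit is one. No invariance principle, exit-time estimate or nonlinear Lyapunov function is needed.
\end{abstract}

\section{Introduction}

Repeated quantum non-demolition (QND) measurements of a cavity field collapse it to a photon-number state (Fock state) selected at random. To select this state in advance, one can inject between two measurements a coherent pulse computed from the earlier outcomes. Such a scheme was proposed for the photon box in~\cite{dotsenko,mdr}, with a switching structure taken from the continuous-time work~\cite{mvh}. A gradient law is used as long as the fidelity to the target is above a threshold, and a kick is applied when it falls below. The probe atoms need time to reach the detector, so the pulse acts with a delay of $d$ steps and has to be computed from a prediction of the state.

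Global almost sure convergence of this delayed loop, for the ideal finite-dimensional model with small gain and threshold, is the main result of Amini, Mirrahimi and Rouchon~\cite[Theorem 2]{amr}. Their proof extends the delay-free argument of~\cite{mdr}. It treats the two zones of the feedback separately, and uses Doob's inequality and the Markov property to show that the trajectory eventually stays in the gradient zone. There, Kushner's invariance theorem~\cite{kushner} is applied to a strictly convex function of the predicted fidelity. The largest invariant set is identified, and the resulting convergence in probability is upgraded to almost sure convergence. We know of no other proof for this feedback law. The later papers~\cite{arm,asd} avoid the invariance theorem by changing the controller: they optimize a strict Lyapunov function, built by inverting a Laplacian or Metzler matrix and adding a quadratic term.

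Here we keep the controller of~\cite{amr} and shorten the proof by means of two observations. First, a kick also raises the expected predicted fidelity. This fidelity is therefore a sub-martingale everywhere, and passages between the two zones need not be followed. Second, once the control tends to zero, the fidelity cannot converge to a value strictly between $0$ and $1$. This holds for every sequence of outcomes and takes a few lines of algebra. The only probabilistic tool left is the convergence of bounded sub-martingales, recalled in Appendix~\ref{app}.

Section~\ref{sec:model} sets out the model and its assumptions. In Section~\ref{sec:vanishing} we prove the second observation (Proposition~\ref{prop:path}). In Section~\ref{sec:closed} we recall the feedback law and prove its convergence (Theorem~\ref{thm:main}).

Several ingredients come from earlier work. The predicted fidelity and the two one-step estimates, Lemmas~\ref{lem:gradient} and~\ref{lem:kick}, are found in~\cite{amr}, with delay-free versions in~\cite{mdr}. We prove both estimates in full, the first by the same Taylor expansion and the second by a phase average in place of an induction on derivatives. The vanishing of the drift of a bounded sub-martingale is classical and is also the tool of~\cite{arm,asd}. Proposition~\ref{prop:path} is closest to the open-loop argument of Bauer and Bernard~\cite{bb}, who pass to the limit in Bayes' rule knowing that all the populations converge; here only one population is known to converge. Detecting collapse through a vanishing variance is a standard idea~\cite{abbh}, and it serves in~\cite{mdr,amr} to describe the invariant set.

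\section{The controlled Markov chain}\label{sec:model}

We use the model and notation of~\cite{amr}. The cavity space is $\CC^{\nmax+1}$, $\nmax\geq1$, with orthonormal basis $\ket0,\ldots,\ket{\nmax}$. The annihilation and number operators are given by $\aaa\ket0=0$, $\aaa\ket n=\sqrt n\,\ket{n-1}$ and $\nnn\ket n=n\ket n$. We write $\XX$ for the compact set of density matrices and $\|\cdot\|$ for the operator norm.

A pulse of amplitude $\alpha\in\CC$ acts by
$$
\DD_\alpha(\rho)=D_\alpha\rho D_\alpha^\dag,\qquad D_\alpha=e^{\alpha\aaa^\dag-\alpha^*\aaa}.
$$
The outcomes $g$ and $e$ of a measurement correspond to the real diagonal matrices
$$
M_g=\cos(\varphi_0+\vartheta\nnn),\qquad M_e=\sin(\varphi_0+\vartheta\nnn),\qquad M_g^2+M_e^2=\II .
$$
Put $\varphi_n=\varphi_0+n\vartheta$. As in~\cite{amr}, our standing assumptions are that $M_g$ and $M_e$ are invertible and that the numbers $\cos^2\varphi_n$, $0\le n\le\nmax$, are distinct.

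The control $\alpha_k$ chosen at step $k$ reaches the cavity $d$ steps later:
\begin{equation}\label{eq:main}
\rho_{k+\half}=\DD_{\alpha_{k-d}}(\rho_k),\qquad
\rho_{k+1}=\frac{M_{s_k}\rho_{k+\half}M_{s_k}}{P_{s_k,k}},\qquad
P_{s,k}=\tr{M_s^2\rho_{k+\half}}.
\end{equation}
Conditionally on the $\sigma$-algebra $\GG_k$ generated by $s_0,\ldots,s_{k-1}$, the outcome $s_k$ equals $s\in\{g,e\}$ with probability $P_{s,k}$. Invertibility gives $P_{s,k}>0$. Averaging one step over its outcome yields the linear, positive and trace-preserving map
$$
\KK_\alpha(\rho)=M_g\DD_\alpha(\rho)M_g+M_e\DD_\alpha(\rho)M_e .
$$

The target is $\bar\rho=\ket{\bar n}\bra{\bar n}$, for any $\bar n\in\{0,\ldots,\nmax\}$. We denote by $h$ the fidelity after a pulse. It is linear in $\rho$ and, since $M_g\bar\rho M_g+M_e\bar\rho M_e=\bar\rho$, it has two expressions:
\begin{equation}\label{eq:h}
h(\alpha,\rho)=\tr{\bar\rho\,\DD_\alpha(\rho)}=\tr{\bar\rho\,\KK_\alpha(\rho)} .
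\end{equation}
Finally, since $D_\alpha$ is unitary, a small pulse has a uniformly small effect:
\begin{equation}\label{eq:small}
\sup_{\rho\in\XX}\|\DD_\alpha(\rho)-\rho\|\leq 2\|D_\alpha-\II\|\longrightarrow0\qquad\text{as }\alpha\to0 .
\end{equation}

\section{Dynamics under a vanishing control}\label{sec:vanishing}

The following statement involves neither probability nor feedback.

\begin{prop}\label{prop:path}
Let $\rho_k\in\XX$ satisfy~\eqref{eq:main} for an arbitrary sequence of outcomes $s_k$ and for controls $\alpha_k\to0$. If $\tr{\bar\rho\rho_k}$ converges to a positive limit, then $\rho_k\to\bar\rho$.
\end{prop}

\begin{proof}
Write $\bket{B}_k=\tr{B\rho_k}$ and define the diagonal matrix $A$ by
$$
M_g^2=\cos^2\!\varphi_{\bar n}\,\II+A,\qquad M_e^2=\sin^2\!\varphi_{\bar n}\,\II-A .
$$
Its kernel is spanned by $\ket{\bar n}$. For a fixed diagonal matrix $B$, equations~\eqref{eq:main} and~\eqref{eq:small} give $P_{s_k,k}\bket{B}_{k+1}=\bket{M_{s_k}^2B}_k+o(1)$ and $P_{s_k,k}=\bket{M_{s_k}^2}_k+o(1)$. Hence
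\begin{equation}\label{eq:cov}
P_{s_k,k}\big(\bket{B}_{k+1}-\bket{B}_k\big)=\pm\big(\bket{AB}_k-\bket{A}_k\bket{B}_k\big)+o(1),
\end{equation}
with the sign $+$ if $s_k=g$ and $-$ if $s_k=e$. As $0<P_{s_k,k}\le1$, it follows that $\bket{AB}_k-\bket{A}_k\bket{B}_k\to0$ whenever $\bket{B}_k$ converges. We use this twice.
\begin{itemize}
\item Take $B=\bar\rho$. Since $A\bar\rho=0$ and $\bket{\bar\rho}_k$ has a positive limit, we get $\bket{A}_k\to0$.
\item Now that $\bket{A}_k$ converges, take $B=A$. We get $\bket{A^2}_k\to0$.
\end{itemize}
But $A^2\geq\gamma(\II-\bar\rho)$ for some $\gamma>0$. Thus $\bket{\bar\rho}_k\to1$, and $\tr{(\rho_k-\bar\rho)^2}\leq2-2\bket{\bar\rho}_k\to0$.
\end{proof}

\section{Stabilization by delayed feedback}\label{sec:closed}

\subsection{The feedback law}

Let $d\geq1$ (for $d=0$, see Remark~\ref{rem:nodelay}). The state of the closed loop is $\chi_k=(\rho_k,\alpha_{k-1},\ldots,\alpha_{k-d})\in\XX\times\CC^d$. From it one computes the prediction
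$$
\rhop_k=\KK_{\alpha_{k-1}}\circ\cdots\circ\KK_{\alpha_{k-d}}(\rho_k)=\rhop_{g,k}+\rhop_{e,k},
$$
where the part associated with the next outcome $s$ is
$$
\rhop_{s,k}=\KK_{\alpha_{k-1}}\circ\cdots\circ\KK_{\alpha_{k-d+1}}\big(M_s\rho_{k+\half}M_s\big).
$$
For $d=1$ the last composition is the identity. Given a gain $\epsilon>0$, a threshold $\eta>0$ and a bound $\bar\alpha>0$, the feedback of~\cite{amr} is, for $k\geq0$,
\begin{equation}\label{eq:feedback}
\alpha_k=\begin{cases}
\epsilon\,\tr{\bar\rho\,[\rhop_k,\aaa]} & \text{if }\tr{\bar\rho\rhop_k}\geq\eta,\\[2mm]
\underset{|\alpha|\leq\bar\alpha}{\text{argmax}}\ \ h(\alpha,\rhop_{g,k})\,h(\alpha,\rhop_{e,k}) & \text{if }\tr{\bar\rho\rhop_k}<\eta .
\end{cases}
\end{equation}
Ties between maximizers may be broken by any rule depending on the past.

\subsection{Global convergence of the closed loop}

\begin{thm}[Amini, Mirrahimi and Rouchon]\label{thm:main}
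Under the assumptions of Section~\ref{sec:model}, let $\bar\alpha>0$. There is $\delta>0$, depending only on $\nmax$, $\bar n$ and $\bar\alpha$, with the following property. If $0<\epsilon\leq\frac1{8\nmax}$ and $0<\eta<\delta$, then for every $d\geq1$ and every $\chi_0\in\XX\times\CC^d$, the chain~\eqref{eq:main} with feedback~\eqref{eq:feedback} satisfies
$$
\chi_k\longrightarrow(\bar\rho,0,\ldots,0)\qquad\text{almost surely.}
$$
\end{thm}

\begin{proof}
We use two properties of the function $h$, proved just below:
\begin{itemize}
\item Lemma~\ref{lem:gradient}: for $\rho\in\XX$ and $\alpha=\epsilon\tr{\bar\rho[\rho,\aaa]}$, one has $h(\alpha,\rho)\geq\tr{\bar\rho\rho}+|\alpha|^2/\epsilon$;
\item Lemma~\ref{lem:kick}, which defines $\delta$: for $\sigma,\tau\in\XX$, one has $\max_{|\alpha|\leq\bar\alpha}h(\alpha,\sigma)h(\alpha,\tau)\geq\delta$.
\end{itemize}
Consider the predicted fidelity and its drift,
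$$
F_k=\tr{\bar\rho\rhop_k}\in[0,1],\qquad Q_k=\EE{F_{k+1}\mid\GG_k}-F_k .
$$
The matrices $\sigma_{s,k}=\rhop_{s,k}/P_{s,k}$ belong to $\XX$, and by definition $\rhop_{k+1}=\KK_{\alpha_k}(\sigma_{s_k,k})$. Since $\alpha_k$ is $\GG_k$-measurable,~\eqref{eq:h} gives
\begin{equation}\label{eq:mean}
\EE{F_{k+1}\mid\GG_k}=P_{g,k}\,h(\alpha_k,\sigma_{g,k})+P_{e,k}\,h(\alpha_k,\sigma_{e,k})=h(\alpha_k,\rhop_k).
\end{equation}
If $F_k\geq\eta$, we apply Lemma~\ref{lem:gradient} to the last expression. If $F_k<\eta$, then $\alpha_k$ maximizes $h(\alpha,\sigma_{g,k})h(\alpha,\sigma_{e,k})$ over $|\alpha|\le\bar\alpha$, because $P_{g,k}P_{e,k}$ is positive and independent of $\alpha$. This maximum is at least $\delta$ and its two factors lie in $[0,1]$. So each factor is at least $\delta$, and so is their average in~\eqref{eq:mean}. Altogether,
\begin{equation}\label{eq:drift}
Q_k\geq\begin{cases}|\alpha_k|^2/\epsilon&\text{if }F_k\geq\eta,\\ \delta-\eta&\text{if }F_k<\eta .\end{cases}
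\end{equation}
Thus $F_k$ is a bounded sub-martingale. By Theorem~\ref{thm:doob} of the Appendix, almost surely $F_k$ converges to some $F_\infty$ and $Q_k\to0$.

Fix a trajectory with these two properties. Since $\delta-\eta>0$, the second case of~\eqref{eq:drift} occurs only finitely often. Therefore $F_\infty\geq\eta$ and, by the first case, $\alpha_k\to0$. By~\eqref{eq:h} and~\eqref{eq:small}, the map $\KK_\alpha$ changes the fidelity of a state by at most $2\|D_\alpha-\II\|$, so that
$$
\left|F_k-\tr{\bar\rho\rho_k}\right|\leq2\sum_{l=1}^d\|D_{\alpha_{k-l}}-\II\|\longrightarrow0 .
$$
Hence $\tr{\bar\rho\rho_k}\to F_\infty>0$, and Proposition~\ref{prop:path} gives $\rho_k\to\bar\rho$. Together with $\alpha_k\to0$, this is the claim.
\end{proof}

\begin{lem}\label{lem:gradient}
Let $0<\epsilon\leq\frac1{8\nmax}$, $\rho\in\XX$ and $\alpha=\epsilon\tr{\bar\rho[\rho,\aaa]}$. Then $h(\alpha,\rho)\geq\tr{\bar\rho\rho}+|\alpha|^2/\epsilon$.
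\end{lem}

\begin{proof}
Put $X=\alpha\aaa^\dag-\alpha^*\aaa$ and $u(t)=h(t\alpha,\rho)=\tr{\bar\rho\,e^{tX}\rho\,e^{-tX}}$ for real $t$. We have $\tr{\bar\rho[\rho,\aaa]}=\alpha/\epsilon$ and, by conjugation, $\tr{\bar\rho[\aaa^\dag,\rho]}=\alpha^*/\epsilon$. Using also $\|\aaa\|=\sqrt{\nmax}$, we get
$$
u'(0)=\tr{\bar\rho[X,\rho]}=\frac{2|\alpha|^2}{\epsilon},\qquad
|u''(t)|=\big|\bra{\bar n}[X,[X,\DD_{t\alpha}(\rho)]]\ket{\bar n}\big|\leq4\|X\|^2\leq16\,\nmax|\alpha|^2 .
$$
Taylor's formula gives $u(1)-u(0)\geq(2/\epsilon-8\nmax)|\alpha|^2\geq|\alpha|^2/\epsilon$.
\end{proof}

\begin{lem}\label{lem:kick}
For every $\bar\alpha>0$ there is $\delta>0$, depending only on $\nmax$, $\bar n$ and $\bar\alpha$, such that $\max_{|\alpha|\leq\bar\alpha}h(\alpha,\sigma)h(\alpha,\tau)\geq\delta$ for all $\sigma,\tau\in\XX$.
\end{lem}

\begin{proof}
The matrix $\aaa^\dag-\aaa$ is tridiagonal, and all its entries adjacent to the diagonal are non-zero. So the power series $c_n(r)=\bra{\bar n}e^{r(\aaa^\dag-\aaa)}\ket n$ starts with a non-zero multiple of $r^{|n-\bar n|}$, and we can fix a small $r\in(0,\bar\alpha]$ with $c_n(r)\neq0$ for all $n$. From $e^{i\theta\nnn}\aaa^\dag e^{-i\theta\nnn}=e^{i\theta}\aaa^\dag$ we get $D_{re^{i\theta}}=e^{i\theta\nnn}D_re^{-i\theta\nnn}$. Hence, for $\rho\in\XX$,
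$$
h(re^{i\theta},\rho)=\sum_{m,n}c_m(r)\,c_n(r)^*\,\bra m\rho\ket n\,e^{i(n-m)\theta}.
$$
This non-negative trigonometric polynomial has mean value $\sum_n|c_n(r)|^2\bra n\rho\ket n>0$, so it has only finitely many zeros in $[0,2\pi)$. Consequently $h(re^{i\theta},\sigma)h(re^{i\theta},\tau)>0$ for some $\theta$. The maximum in the statement is thus a positive continuous function of $(\sigma,\tau)$ on the compact set $\XX\times\XX$, and we take its minimum as $\delta$.
\end{proof}

\begin{rem}\label{rem:nodelay}
For $d=0$, the law recalled in~\cite{amr} has $\rhop_k=\rho_k$ and a kick maximizing $h(\alpha,\rho_k)$ over $|\alpha|\leq\bar\alpha$. The same proof applies: $\EE{F_{k+1}\mid\GG_k}=h(\alpha_k,\rho_k)$ by~\eqref{eq:h}, and Lemma~\ref{lem:kick} with $\sigma=\tau=\rho_k$ gives the second case of~\eqref{eq:drift}.
\end{rem}

\section{Conclusion}

For the ideal truncated photon box, the global convergence theorem of~\cite{amr} follows from the drift inequality~\eqref{eq:drift} and the identity~\eqref{eq:cov}. Each assumption on the measurement has a single role. Invertibility makes both outcome probabilities positive, so that the two parts of the prediction can be normalized. Non-degeneracy identifies the kernel of $A$, and for this it suffices that $\cos^2\varphi_n\neq\cos^2\varphi_{\bar n}$ for $n\neq\bar n$. The local convergence rates and the quantum filter, also studied in~\cite{amr}, are separate questions that we have not revisited.

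\appendix

\section{Convergence of bounded sub-martingales}\label{app}

\begin{thm}[Doob]\label{thm:doob}
Let $(F_k)$ be a process with values in $[0,1]$, adapted to a filtration $(\GG_k)$, such that $Q_k=\EE{F_{k+1}\mid\GG_k}-F_k\geq0$ for all $k$. Then, almost surely, $F_k$ converges and $Q_k\to0$.
\end{thm}

The first assertion is the martingale convergence theorem~\cite[Chapter 11]{williams}. For the second, note that $\sum_{k<K}\EE{Q_k}=\EE{F_K}-\EE{F_0}\leq1$ for every $K$. By monotone convergence, $\sum_kQ_k$ has finite expectation and is therefore finite almost surely.

\end{document}
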